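# Seeded Graph Matching from Sketches: A Sharp Converse under Weak Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, seeded matching of two correlated Erdős–Rényi graphs with fixed edge densities is studied when each graph is compressed separately. The matching agent receives all edges incident to the $\Lambda$ seeds and one sketch of each graph. Computation is unrestricted. Let $I_n$ be the mutual information between corresponding edges. Assuming $I_n\ge 1/n$ and $\log(1/I_n)\gg\sqrt{\log n\log\log n}$, it is shown that sketches of $s_1,s_2=o(n^2)$ nats are worth $\Gamma\sim 2\kappa_1\kappa_2s_1s_2/n^3$ seeds, with explicit constants $\kappa_i$. That is, the threshold for matching almost all vertices is $(\Lambda+\Gamma)I_n=\log n$. The largest fraction that can be matched below the threshold is also determined. In this regime, the $\log n/I_n$ seeds predicted by Shirani, Garg and Erkip are therefore necessary whenever the sketches have $o(\sqrt{n^3\log n/I_n})$ bits. Finally, for non-degenerate edge laws with $\log(1/I_n)\ll\sqrt{\log n\log\log n}$, a scheme is constructed which violates this bound.

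## I. Introduction

Graph matching asks for the hidden correspondence between the vertices of two correlated graphs. It is used to link accounts across social networks and to merge databases. The two graphs often belong to different parties and are too large to exchange. Each party may then publish a short summary, or *sketch*, and leave the matching to an agent who sees only the summaries.

Both algorithms studied by Shirani, Garg and Erkip [1] begin in this way. **i) Maximum degree matching** [2]: When the graphs are identical, each vertex is described by its adjacency to a few vertices of highest degree. For dense random graphs this takes $O(n\log n)$ bits and no seeds. **ii) Typicality matching:** When the graphs are only correlated, each vertex is described by its *signature*, which lists its adjacency to the seeds. The guarantee in [1] requires $2\log n/I_n$ seeds. The first of its two iterations reads only signatures and already matches almost all vertices. It is also argued informally in [1] that about $\log n/I_n$ seeds are needed. However, the first algorithm shows that a well-chosen sketch can replace the seeds altogether. We ask how many seeds a sketch can replace in general.

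The two extreme cases are understood. If only signatures are available, the problem is database alignment and the order $\log n/I_n$ is correct [3]–[5]. If the whole graphs are available, no seeds are needed once $nI_n$ exceeds about $2\log n$, as shown in [6] for Gaussian and dense subsampled graphs. Recent work adds vertex features to this model [7], [8]. Efficient algorithms are known without seeds at constant correlation [9], [10], and with attributes at vanishing correlation [11]. Communication bounds have been studied for reconciling nearly identical graphs [12]. Separate compression of *aligned* sources is a classical problem [13], [14]. The strong data processing inequality used in that setting (see [15]) shows here only that sketches need order $n\log n/I_n$ bits, which is the size of the signatures themselves. We know of no stronger bound.

Our contributions are as follows. Fix the edge densities and assume the weak correlation condition

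$$I_n\ge \frac1n,\qquad \frac{\log(1/I_n)}{\sqrt{\log n\log\log n}}\to\infty. \tag{W}$$

This includes $I_n=n^{-a}$ for every $a\in(0,1)$. Suppose that $\Lambda I_n\le(1-\epsilon)\log n$ and that the sketches have $s_1,s_2=o(n^2)$ nats. Theorems 1 and 2 show that the largest expected fraction of correctly matched vertices is

$$\min\Big\{1,\ \frac{\Gamma I_n}{\log n-\Lambda I_n}\Big\}+o(1),\qquad \Gamma\sim\frac{2\kappa_1\kappa_2\,s_1s_2}{n^3}.$$

They also give the threshold for matching almost all vertices at arbitrary sketch lengths.

For example, take densities $1/2$, $I_n=n^{-a}$, $s_1=s_2$ and $\Lambda=c\log n/I_n$. For $c>1$, the signatures suffice to match almost all vertices, and they take $O(n^{1+a}\log n)$ bits. For $c<1$, the required sketch length jumps to

$$(1+o(1))\sqrt{\tfrac{1-c}{8}\,n^{3+a}\log n}\quad\text{nats}.$$

So for one-shot matching of almost all vertices from shorter sketches, the constant $2$ in [1] can be lowered to $1$ and no further. Theorem 3 shows that the scale $\sqrt{\log n\log\log n}$ in (W) is the true boundary of this phenomenon.

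The product $s_1s_2$ resembles the birthday bound for simultaneous messages without shared randomness [16]. Here shared randomness is allowed, and the unknown labeling prevents coordination. The converse does not cover interactive procedures, such as the second iteration in [1].

Section II gives the model, Section III proves the converse, Section IV constructs the matching strategies, and Section V concludes.

## II. Problem Formulation

Logarithms are natural, $|\cdot|$ is the Euclidean norm on vectors, and $N=\binom n2$. Fix densities $p_1,p_2\in(0,1)$, on which all constants may depend. Let $X_1,X_2$ be the indicators of two corresponding edges, centered and scaled to unit variance, with laws $P_1,P_2$. Their joint law has the form

$$P(x,y)=P_1(x)P_2(y)(1+\rho xy).$$

Here $\rho$ depends on $n$. Complementing one graph if necessary, we take $\rho>0$. Then $I_n=I(X_1;X_2)$ satisfies $I_n\le\rho^2$ and $I_n=(1+O(\rho))\rho^2/2$.

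**Definition 1.** A *seeded pair* consists of two graphs, each with $\Lambda$ common seeds and $n$ further vertices. The latter correspond through a uniformly random permutation $\pi$ of $[n]$. The arrays $A,B$ hold the edge variables between non-seed vertices. The signatures $F^1,F^2$ hold those between non-seed vertices and seeds. Given $\pi$, all pairs $(A_e,B_{\pi e})$ and $(F^1_{i,l},F^2_{\pi i,l})$ are independent with law $P$.

Edges between seeds are independent of these variables and are ignored. We write $F=(F^1,F^2)$.

**Definition 2.** An $(s_1,s_2)$*-scheme* computes a sketch $U$ from $(A,F^1)$ and a sketch $V$ from $(B,F^2)$. They take at most $\exp(s_1)$ and $\exp(s_2)$ values, respectively. The agent computes a map $\hat\pi:[n]\to[n]$ from $(U,V,F)$. All three parties may share randomness independent of the seeded pair. The *accuracy* is $\mathrm{acc}=\frac1n\#\{i:\hat\pi(i)=\pi(i)\}$.

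**Definition 3.** Let $\Phi_i(r)$ be the supremum of $\mathbb E\big[\mathbb E[X_i|Z]^2\big]$ over finite-valued $Z$ with $I(X_i;Z)\le r$. The *seed value* of the sketches is

$$\Gamma=\frac n2\,\Phi_1(s_1/N)\,\Phi_2(s_2/N).$$

The function $1-\Phi_i$ is the distortion-rate function of $X_i$ under squared error. So $\Phi_i$ is concave and nondecreasing, and it equals $1$ for $r\ge\log2$. With $d(\cdot\|\cdot)$ the binary divergence, the refined Pinsker inequality [17] states that

$$\kappa_i:=\sup_{q\ne p_i}\frac{(q-p_i)^2}{p_i(1-p_i)\,d(q\|p_i)}=\frac{1-2p_i}{p_i(1-p_i)\log\frac{1-p_i}{p_i}},$$

where the value at $p_i=1/2$ is $2$. Hence $\Phi_i(r)\le\kappa_ir$. A binary $Z$ which produces a nearly optimal posterior $q$ with small probability shows that $\Phi_i(r)/r\to\kappa_i$ as $r\to0$. Thus $\Gamma\sim2\kappa_1\kappa_2s_1s_2/n^3$ when $s_1,s_2=o(n^2)$. For uncompressed graphs, $\Gamma=n/2$.

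We also use hypercontractivity [18, Ch. 10]. Let $g$ be a sum of functions of at most $k$ variables each, where the variables are independent and their atoms have probabilities bounded away from zero. Then

$$\|g\|_q\le (Cq)^{k/2}\|g\|_2,\qquad q\ge2. \tag{1}$$

## III. A Converse for Weakly Correlated Graphs

**Theorem 1.** Assume (W), and let $\Lambda I_n\le(1-\epsilon)\log n$ for a fixed $\epsilon>0$. Then, uniformly over $(s_1,s_2)$-schemes,

$$\mathbb E[\mathrm{acc}]\le\frac{\Gamma I_n}{\log n-\Lambda I_n}+o(1).$$

The proof has three steps. We first bound the information in the sketches by an inner product of posterior means. We then average this inner product over $\pi$, and finally convert information into accuracy. We fix the shared randomness throughout and put $m_i=N\Phi_i(s_i/N)$.

**Lemma 1.** Let $\mathcal H$ be a discrete random variable which determines a set $\mathcal D$ of pairs. Suppose that, given $\mathcal H$, the variables $(A_e)_{e\in\mathcal D}$ are independent with law $P_1$. If $Z$ is finite-valued and $H(Z)\le s$, then

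$$\mathbb E\sum_{e\in\mathcal D}\mathbb E[A_e|\mathcal H,Z]^2\le N\Phi_1(s/N)\le\kappa_1s.$$

*Proof.* Condition on a value of $\mathcal H$. The term for $e$ has mean at most $\Phi_1(I(A_e;Z))$. By independence, $\sum_{e\in \mathcal D} I(A_e;Z)\le H(Z)$. Now apply Jensen's inequality over the $N$ pairs and over $\mathcal H$. ∎

### A. Exposing the Edges

We reveal the dependence between the graphs gradually, in the spirit of localization arguments [19]. Fix a constant $\rho_0>0$ for which $P_0=P_1P_2\cdot(1+\rho_0xy)$ is a probability law. Put $\tau=1/\log n$ and define $T$ by

$$(1-\tau)^2(1-\exp(-T))\rho_0=\rho.$$

Then $\rho_0T\sim\rho$.

For each pair $e$, independently draw a rate-one exponential clock $\theta_e$, a mark $(x_e,y_e)\sim P_0$, variables $\xi_e\sim P_1$ and $\zeta_e\sim P_2$, and two Bernoulli$(\tau)$ bits $J^1_e,J^2_e$. Set $A_e=x_e$ if $J^1_e=0$ and $\theta_e\le T$, and $A_e=\xi_e$ otherwise. Define $B_{\pi e}$ in the same way from $y_e,J^2_e,\zeta_e$. The pair $(A_e,B_{\pi e})$ has the right marginals and correlation $\rho$, so its law is $P$.

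At time $t\le T$, call $A_e$ *exposed* if $J^1_e=1$ or $\theta_e\le t$, and *hidden* otherwise. Treat $B_{\pi e}$ likewise, using $J^2_e$. Let $\mathcal H^1_t$ consist of $F^1$ and the positions and values of the exposed entries of $A$. Define $\mathcal H^2_t$ similarly. Let $\mathcal G_t$ be generated by $\pi,\mathcal H^1_0,\mathcal H^2_0$ and all clocks and marks with $\theta_e\le t$.

Given $\mathcal G_t$, the hidden entries of $A$ are independent with law $P_1$. Consequently,

$$a_t(\mu)=\Pr(U=\mu\,|\,\mathcal G_t)$$

is a function of $\mathcal H^1_t$ alone. For hidden $e$, put $u^t_e(\mu)=\mathbb E[A_e|\mathcal H^1_t,U=\mu]$. Put $u^t_e(\mu)=0$ if $e$ is exposed or $a_t(\mu)=0$. Define $b_t$ and $v^t$ from $V$ in the same way, and let

$$S_t(\mu,\mu')=\sum_eu^t_e(\mu)\,v^t_{\pi e}(\mu').$$

**Lemma 2.** $\displaystyle I(\pi;U,V|F)\le\rho_0\int_0^T\mathbb E\,S_t(U,V)\,dt.$

*Proof.* We have

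$$I(\pi;U,V|F)\overset{(a)}\le I(\pi;U,V|\mathcal H^1_0,\mathcal H^2_0)\overset{(b)}\le H(U|\mathcal G_0)+H(V|\mathcal G_0)-H(U,V|\mathcal G_0)=I(U;V|\mathcal G_0).$$

Here (a) holds because the entries exposed at time zero, with their positions, are independent of $(\pi,F)$. In (b) we used subadditivity and the fact that $a_0,b_0$ are determined by $\mathcal H^1_0,\mathcal H^2_0$.

Fix $\mu,\mu'$. Suppose that clock $e$ rings with mark $(x,y)$. By Bayes' rule, $a_t(\mu)$ is multiplied by $1+u^t_e(\mu)x$ and $b_t(\mu')$ by $1+v^t_{\pi e}(\mu')y$. The product of these factors has mean $1+\rho_0u^t_e(\mu)v^t_{\pi e}(\mu')$. Given $\mathcal G_0$, the rung clocks and their marks form a finite Markov chain, and $a_tb_t$ is a function of its state. The generator maps this function to $\rho_0S_ta_tb_t$. Hence

$$a_t(\mu)b_t(\mu')\exp\Big(-\rho_0\int_0^tS_r(\mu,\mu')\,dr\Big)$$

is a martingale.

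Given $\mathcal G_T$, the sketches are independent with laws $a_T$ and $b_T$. Let $\gamma$ be their joint law given $\mathcal G_0$. Summing over the support of $\gamma$ and using the martingale property gives

$$\mathbb E\Big[\frac{\gamma(U,V)}{a_0(U)b_0(V)}\exp\Big(-\rho_0\int_0^TS_t(U,V)\,dt\Big)\,\Big|\,\mathcal G_0\Big]=\sum_{\mu,\mu'}\gamma(\mu,\mu')=1.$$

Jensen's inequality now gives the stated bound on $I(U;V|\mathcal G_0)$. ∎

### B. Averaging over the Labeling

Fix $t$ and write $u=u^t(U)$ and $v=v^t(V)$. By Lemma 1, $\mathbb E|u|^2\le m_1$ and $\mathbb E|v|^2\le m_2$.

An entry is hidden with probability $h=(1-\tau)\exp(-t)=1-o(1)$, independently of its value. Together with the constant $1$, the following functions form an orthonormal basis for functions of its status and value:

$$\chi_0=\frac{A_e\mathbb 1_{\rm hidden}}{\sqrt h},\qquad\chi_1=\frac{A_e\mathbb 1_{\rm exposed}}{\sqrt{1-h}},\qquad\chi_2=\frac{\mathbb 1_{\rm hidden}-h}{\sqrt{h(1-h)}}.$$

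Since $1-h\ge\tau$, they are bounded by $\log n$ for large $n$. Let $\chi'_0,\chi'_1,\chi'_2$ be the corresponding functions for $B_{\pi e}$. Conditioning on $J^1_e,J^2_e,\theta_e$ shows that $\mathbb E\chi_i\chi'_{i'}=0$ for $i\ne i'$. The diagonal correlations $\lambda_i=\mathbb E\chi_i\chi'_i$ are

$$\lambda_0=(1-\tau)\rho_0(1-\exp(t-T)),\quad\lambda_1=\frac{(1-\tau)^2\rho_0(1-\exp(-t))}{1-h},\quad\lambda_2=\frac{(1-\tau)(1-\exp(-t))}{1-h}.$$

All three are at most $\lambda:=\rho\log^2n$, and $\lambda_0\le\rho_0(T-t)$. This is the purpose of the bits $J^i_e$: they make even the exposure patterns of the two graphs weakly correlated.

Expand $u_e=\sum_M\hat u(e,M)\,M$ in the product basis. A monomial $M$ is a product of functions $\chi_i$ on distinct pairs and of distinct entries of $F^1$. Expand $v$ similarly. Then

$$\mathbb E S_t(U,V)=\mathbb E_\pi\sum_{e,M}\lambda_M\,\hat u(e,M)\,\hat v(\pi e,\pi M), \tag{2}$$

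where $\lambda_M$ has a factor $\lambda_i$ for each $\chi_i$ and a factor $\rho$ for each signature entry.

Put $K=\lceil2\log n/\log(1/\lambda)\rceil$. Below, $L$ denotes a quantity of size at most $(\log n)^{O(K)}$ which may change from line to line. Condition (W) gives $K=o(\sqrt{\log n})$ and $K\log\log n=o(\log(1/\rho))$. Hence

$$L\rho\to0. \tag{3}$$

A *shape* $G$ is a graph on a vertex set $[\nu]$ with a root pair $\{1,2\}$, which may or may not be an edge. Each edge has a type in $\{0,1,2\}$, and each vertex $z$ carries an integer $j_z\ge0$. Every non-root vertex must meet an edge or have $j_z\ge1$. Write $j=\sum_zj_z$. The *degree* of $G$ is $j$ plus its number of edges. There are at most $L$ shapes of degree at most $K$, and each has $\nu\le2K+2$.

For an injection $\iota:[\nu]\to[n]$, let $\chi_{\iota G}$ be the product of the basis functions of the given types on the image edges. For a list $\mathbf S=(S_z)$ of seed sets with sizes $j_z$, let $F^{\mathbf S}_\iota=\prod_z\prod_{l\in S_z}F^1_{\iota z,l}$. With $(n)_\nu$ the number of injections, define a vector $c^u_G$ by

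$$c^u_G(\mathbf S)=(n)_\nu^{-1/2}\sum_\iota\mathbb E\big[u_{\iota\{1,2\}}\,\chi_{\iota G}F^{\mathbf S}_\iota\big].$$

Define $c^v_G$ similarly. Call $G$ *linked* if two vertex-disjoint paths join the two root vertices to the two ends of some edge of type $0$. Paths of length zero are allowed.

**Lemma 3.** Let $G$ have degree at most $K$. If $G$ is linked, then $|c^u_G|\le L(m_1+1)/n$. Otherwise, $|c^u_G|^2\le Ln\Lambda^{j/2}$. The same bounds hold for $v$, with $m_2$ in place of $m_1$.

*Proof.* Fix a unit vector $w=(w_{\mathbf S})$ and put $g(\iota)=\sum_{\mathbf S}w_{\mathbf S}F^{\mathbf S}_\iota$. We must bound $\langle w,c^u_G\rangle$.

Partition $[n]$ at random into $\mathcal V_1,\dots,\mathcal V_\nu$. Each injection lies in $\prod_z\mathcal V_z$ with probability $\nu^{-\nu}\ge1/L$. Also $(n)_\nu\ge n^\nu/2$. So it suffices to fix a partition and bound $\mathbb E\langle u,\phi\rangle$, where

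$$\phi_e=n^{-\nu/2}\sum_{\iota\in\prod\mathcal V_z,\ \iota\{1,2\}=e}g(\iota)\chi_{\iota G}.$$

Distinct $(\iota,\mathbf S)$ with the same root give distinct monomials. Hence $\mathbb E|\phi|^2\le1$.

*Case 1: $G$ is linked.* Let $f=\{c,d\}$ be the edge of type $0$ in the definition. Write $\phi=\mathcal M\mathbf x$, where $\mathbf x$ lists $\chi_0$ over the pairs in $\mathcal V_c\times\mathcal V_d$. The matrix $\mathcal M$ depends only on $F^1$ and on the other pairs. With $q=\lceil\log n\rceil$, we claim that

$$\mathbb E\|\mathcal M\|_{\rm op}^{2q}\le(L/n)^{2q}. \tag{4}$$

We use the trace method for graph matrices [20]. We have

$$\operatorname{tr}(\mathcal M\mathcal M^{\mathsf T})^q=n^{-q\nu}\sum_{\iota_1,\dots,\iota_{2q}}\ \prod_{r=1}^{2q}g(\iota_r)\chi_{\iota_r(G-f)}.$$

In this sum, cyclically consecutive maps agree alternately on $f$ and on $\{1,2\}$. By (1) and Hölder's inequality, each product has expectation at most $L^{2q}$ in absolute value.

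The expectation vanishes unless every image edge occurs at least twice. It also vanishes unless every value $\iota_r(z)$ occurs at least twice. Indeed, values repeat automatically for $z\in f\cup\{1,2\}$. For any other $z$, a value occurring once leaves an independent centered factor. Thus each $z$ takes at most $q$ values.

Now consider one of the two paths, say of length $\ell$. It does not use $f$. Its $2q$ images form a connected graph with at most $q\ell$ distinct edges. So they cover at most $q\ell+1$ vertices, instead of $q(\ell+1)$. The two paths are disjoint, so at most $q\nu-2q+2$ vertices occur in total. There are at most $(2q)^{2q\nu}\le L^{2q}$ patterns of coincidences. The expected trace is therefore at most $L^{2q}n^{2-2q}$, which proves (4).

Let $\mathcal H'$ consist of $\mathcal H^1_t$ and all entries of $A$ outside $\mathcal V_c\times\mathcal V_d$. Put $u'=\sqrt h\,\mathbb E[\mathbf x|\mathcal H',U]$. Lemma 1 gives $\mathbb E|u'|^2\le m_1$. Both $u$ and $\mathcal M$ are determined by $(\mathcal H',U)$, so

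$$\mathbb E\langle u,\phi\rangle=h^{-1/2}\,\mathbb E\langle u,\mathcal Mu'\rangle.$$

Let $\Delta=\exp(2)L/n$, with $L$ as in (4). The event $\|\mathcal M\|_{\rm op}\le\Delta$ contributes $O(\Delta m_1)$ by Cauchy–Schwarz. By (4),

$$\mathbb E\big[\|\mathcal M\|_{\rm op}\mathbb 1\{\|\mathcal M\|_{\rm op}>\Delta\}\big]\le\Delta n^{-4}.$$

Since $|u|,|u'|=O(n)$ always, the complementary event contributes $O(\Delta)$. This proves the first bound.

*Case 2: $G$ is not linked.* We show that $\phi$ has a short description. Add the root pair to $G$ as an edge if it is absent. Let $\mathcal B$ be the block containing it, that is, the maximal 2-connected subgraph or the bridge. Any two edges of a block lie on a common cycle. Hence $\mathcal B$ has no edge of type $0$, and the factors of $\chi_{\iota G}$ on $\mathcal B$ are determined by $\mathcal H^1_t$.

Delete the edges of $\mathcal B$, and let $D_1,\dots,D_r$ be the resulting components. By maximality, each contains at most one vertex of $\mathcal B$. Let $z_i$ be that vertex, or any vertex of $D_i$ if there is none. For $x\in\mathcal V_{z_i}$, define a vector $\psi_i(x)\in\mathbb R^{d_i}$ indexed by the lists $(S_z)_{z\in D_i}$. Its entry is the sum of the monomial of $D_i$ over all maps in $\prod_{z\in D_i}\mathcal V_z$ which send $z_i$ to $x$. Then each $\phi_e$ is a linear combination of the numbers

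$$\langle w,\psi_1(x_1)\otimes\cdots\otimes\psi_r(x_r)\rangle,$$

with coefficients determined by $\mathcal H^1_t$.

We have $\prod_id_i\le\Lambda^j$. So the $i$th flattening of the tensor $w$ has rank at most $\min(d_i,\Lambda^j/d_i)\le\Lambda^{j/2}$. Replacing each $\psi_i(x)$ by its projection on the column space of this flattening does not change $\phi$. Thus, given $\mathcal H^1_t$, the vector $\phi$ is a polynomial of degree at most $\nu$ in at most $n\Lambda^{j/2}$ real numbers.

Since $\Lambda\le n\log n$, these numbers and the coefficients are at most $n^{O(K)}$ in size. Round the numbers to multiples of $n^{-CK^2}$, for a large constant $C$, and call the resulting list $Z$. Then $H(Z)\le Ln\Lambda^{j/2}$. Moreover, $(\mathcal H^1_t,Z)$ determines a vector $\tilde\phi$ with $|\phi-\tilde\phi|\le1/n$.

Let $A'$ be a conditionally independent copy of $A$ given $(\mathcal H^1_t,U)$. For hidden $e$, we have $\mathbb E[A'_e|\mathcal H^1_t,U,Z]=u_e$, and so $\mathbb E[u_e|\mathcal H^1_t,Z]=\mathbb E[A'_e|\mathcal H^1_t,Z]$. Applying Lemma 1 to $A'$ and $Z$ gives

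$$\mathbb E\langle u,\phi\rangle\le\mathbb E\big\langle\mathbb E[u|\mathcal H^1_t,Z],\tilde\phi\big\rangle+O(1)\le2\sqrt{\kappa_1H(Z)}+O(1).$$

This proves the second bound. ∎

**Lemma 4.** Under the assumptions of Theorem 1,

$$I(\pi;U,V|F)\le(1+o(1))\,n\Gamma I_n+o(n).$$

*Proof.* By Cauchy–Schwarz, monomials of degree above $K$ contribute at most $\lambda^KN\le1$ to (2). Group the other pairs $(e,M)$ into orbits under permutations of $[n]$. An orbit $O$ contributes

$$\lambda_M\,\frac1{\#O}\Big(\sum_O\hat u\Big)\Big(\sum_O\hat v\Big).$$

The *principal orbit* consists of the pairs $(e,M)$ in which $M$ is $\chi_0$ on $e$ itself. For this orbit, $\#O=N$ and $\sum_O\hat u=\mathbb E|u|^2/\sqrt h$. Its contribution is at most $\lambda_0m_1m_2/(hN)$.

Every other orbit arises from some $(G,\mathbf S)$, and each of its elements is produced by $(n)_\nu/\#O\ge1$ injections. Its contribution is therefore at most $\lambda_M|c^u_G(\mathbf S)c^v_G(\mathbf S)|$ in absolute value. We sum over $\mathbf S$ by Cauchy–Schwarz and apply Lemma 3.

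The only linked shape of degree one is the principal shape. The other linked shapes have $\lambda_M\le\lambda^2$, and together they contribute at most $L\rho^2(m_1m_2/n^2+1)$. A shape which is not linked contributes at most $Ln(\rho^2\Lambda)^{j/2}$. This is at most $Ln$, because $\rho^2\Lambda=O(\log n)$. Hence

$$\mathbb ES_t(U,V)\le\frac{\rho_0(T-t)\,m_1m_2}{hN}+\frac{L\rho^2m_1m_2}{n^2}+Ln.$$

Lemma 2 and (3) give

$$I(\pi;U,V|F)\le(1+o(1))\frac{\rho^2}2\cdot\frac{m_1m_2}N+o(n).$$

Finally, $m_1m_2/N=(n-1)\Gamma$ and $\rho^2/2\sim I_n$. ∎

### C. Proof of Theorem 1

Put $t_0=\Lambda I_n+(\log n)^{3/4}$. Call a vertex $i$ *typical* if

$$\sum_l\log(1+\rho F^1_{i,l}F^2_{\pi i,l})\le t_0.$$

This sum has mean $\Lambda I_n$ and variance $O(\log n)$. So the expected number of atypical vertices is $o(n)$. Let $Y$ count the typical vertices which are matched correctly.

Let $Q$ be the law with the same marginals for $(\pi,F)$ and $(U,V,F)$, under which $\pi$ and $(U,V)$ are independent given $F$. The divergence of the true law from $Q$ is $I(\pi;U,V|F)$. Under $Q$, the estimate $\hat\pi$ is a randomized function of $F$.

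Fix a set $S$ of $k$ vertices. Consider the event that all of them are typical and correctly matched. Change measure by making $F^1_i$ and $F^2_{\pi i}$ independent for $i\in S$. On our event, this costs a factor of at most $\exp(kt_0)$. Under the new measure, $\pi|_S$ is uniform over $k!$ bijections given $F$ and $\pi|_{S^c}$. Therefore,

$$Q(Y=k)\le\binom nk\frac{\exp(kt_0)}{k!}\le2^n\exp(n)\exp\big(-k(\log n-t_0)\big),$$

where we used $n^k/k!\le\exp(n)$. It follows that $\log\mathbb E_Q\exp((\log n-t_0)Y)=O(n)$. The Donsker–Varadhan inequality gives

$$(\log n-t_0)\,\mathbb EY\le I(\pi;U,V|F)+O(n).$$

We may assume $\Gamma I_n\le\log n$, since otherwise the theorem is trivial. Lemma 4 now completes the proof. ∎

## IV. Matching Strategies

### A. Quantization of the Edges

The strategy which attains the converse is as follows. Each party keeps the subgraph on its first $n'=\lceil\sqrt\beta\,n\rceil$ non-seed vertices, where $\beta$ is the target accuracy. It describes a noisy version of every edge variable in this subgraph. The agent then maximizes a likelihood score. The analysis follows the union bounds used for uncompressed graphs [6], [21]. We make no claim of efficiency for this strategy.

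**Theorem 2.** Let $I_n\ge1/n$ and $I_n\to0$. Fix $\epsilon>0$ and $\beta\in(0,1]$. If $\beta<1$, assume also that $s_1,s_2=o(n^2)$.

1. If $(\Lambda+\Gamma/\beta)I_n\ge(1+\epsilon)\log n$, some $(s_1,s_2)$-scheme has accuracy at least $\beta-o(1)$ with probability tending to one.
2. If $(\Lambda+2\Gamma)I_n\ge(2+\epsilon)\log n$, some $(s_1,s_2)$-scheme has $\Pr(\hat\pi=\pi)\to1$.

*Proof.* Take $\epsilon\le1/2$, and take $\beta=1$ for part 2. By discarding seeds and shortening the sketches, we may assume $\Lambda I_n,\Gamma I_n\le3\log n$. Let $\eta>0$ be a small constant and $N'=\binom{n'}2$.

*Encoding.* If $\Gamma I_n\le\eta\log n$, nothing is sent and we put $\hat A=\hat B=0$. Otherwise $\Gamma\ge1$, and so $s_1,s_2=\Omega(n)$. By concavity, there is a channel from $X_i$ to some $Z_i$ with

$$I(X_i;Z_i)\le(1-\eta)s_i/N',\qquad\mathbb E\big[\mathbb E[X_i|Z_i]^2\big]\ge(1-2\eta)\Phi_i(s_i/N').$$

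Party $i$ simulates $N'$ uses of this channel by rejection sampling (compare [22]). Shared randomness provides $\lfloor\exp(s_i)\rfloor$ independent codewords with the output law. Each is accepted with probability $\min\{1,\exp(\imath-(1-\eta/2)s_i)\}$, where $\imath$ is its information density with the input. The first accepted index is sent.

Under the true channel, $\imath$ has mean at most $(1-\eta)s_i$. Its variance is $O(s_i)$, because the second moment of $\log(\Pr(X_i=x|Z_i)/P_i(x))$ at $x=X_i$, given $Z_i$, is at most a constant times its conditional mean. Thus $\imath\le(1-\eta/2)s_i$ with probability $1-o(1)$. So a codeword is accepted with probability $1-o(1)$, and the simulation has total variation error $o(1)$.

We may therefore assume that the agent sees the channel outputs. Let $\hat A_e,\hat B_e$ be the resulting posterior means. They are bounded and centered. The pair $(\hat A_e,\hat B_{\pi e})$ has density $1+\rho xy$ with respect to the product of its marginals. Put $I'=\rho^2\,\mathbb E\hat A_e^2\,\mathbb E\hat B_e^2/2$. If $\beta<1$, then $\Phi_i(s_i/N')\sim\Phi_i(s_i/N)/\beta$. In all cases,

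$$\frac{\beta nI'}2\ge\frac{\Gamma I_n}\beta-O(\eta\log n),\qquad nI'=O(\log n). \tag{5}$$

*Decoding.* Put $m=n$ if $\beta=1$, and $m=\lfloor\beta n-n^{2/3}\rfloor$ otherwise. With high probability, the set $O=\{i\le n':\pi(i)\le n'\}$ has at least $m$ elements. We condition on such a $\pi$.

A *coordinate* $c$ is a vertex pair or a signature position. Write $x_c$ and $y_c$ for the agent's variables at $c$ in the two graphs, and $r_c^2=\rho^2\,\mathbb Ex_c^2\,\mathbb Ey_c^2$. Among injections $\sigma$ from $m$-element subsets of $[n']$ into $[n']$, the agent maximizes

$$\ell(\sigma)=\sum_c\log(1+\rho x_cy_{\sigma c}).$$

The sum is over the coordinates in the domain of $\sigma$. The maximizer is extended arbitrarily to $[n]$.

A correctly aligned term has mean $(1+O(\rho))r_c^2/2$, variance $O(r_c^2)$ and size $O(\rho)$. Put $W(g)=\binom g2I'+g\Lambda I_n$. Apply Bernstein's inequality with deviation $n(\log n)^{3/4}$, and take a union bound over subsets. With high probability,

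$$\ell(\pi|_S)=W(\#S)+o(n\log n)\quad\text{for all }S\subseteq O. \tag{6}$$

Suppose that (6) holds and that a maximizer $\sigma$ has $k$ wrong vertices. Its score is at least $W(m)-o(n\log n)$. Its correctly aligned coordinates are those within its $m-k$ correct vertices, together with at most $n/2$ swapped pairs. So the set $D$ of its remaining coordinates contributes at least

$$W(m)-W(m-k)-o(n\log n)\ge k\Big(\Lambda I_n+\frac{(m-1)I'}2\Big)-o(n\log n)\overset{(a)}\ge k\Big(1+\frac\epsilon2\Big)\log n-o(n\log n),$$

where (a) follows from (5) for small $\eta$.

For a fixed $\sigma$, the map $\pi^{-1}\sigma$ splits $D$ into paths and cycles. Expand $\mathbb E\prod_{c\in D}(1+\rho x_cy_{\sigma c})$. Each path gives a factor $1$, and each cycle of length $b\ge2$ gives a factor $1+r_c^{2b}$. The expectation is thus at most $\exp(\sum_cr_c^4)=\exp(o(n\log n))$. There are at most $4^nn^k$ candidates with $k$ wrong vertices. By Markov's inequality, for every fixed $\delta>0$, no candidate with $k\ge\delta n$ is a maximizer, with high probability. This proves part 1.

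*Exact matching.* The hypothesis of part 2 implies that of part 1 with $\epsilon/2$. It remains to exclude $2\le k\le\delta n$. The quantity $\mathbb E\exp((\ell(\sigma)-\ell(\pi))/2)$ factors over the nontrivial cycles of coordinates. A cycle of length $b\ge2$ contributes

$$\operatorname{tr}(RR^{\mathsf T})^b\le\big(\operatorname{tr}(RR^{\mathsf T})^2\big)^{b/2},$$

where $R$ is the entrywise square root of the joint law of an aligned coordinate.

The last trace is the Hellinger affinity of the densities $(1+\rho xy)(1+\rho x'y')$ and $(1+\rho xy')(1+\rho x'y)$. These are $1+O(\rho)$ and differ by $\rho(x-x')(y-y')$. So the affinity is $1-(1+O(\rho))r_c^2/2$. There are $k\Lambda$ misaligned signature positions and at least $k(n-k)$ misaligned pairs. Hence

$$\Pr(\ell(\sigma)\ge\ell(\pi))\le\exp\Big(-(1-o(1))\frac k2\big(\Lambda I_n+(1-\delta)nI'\big)\Big)\le n^{-k(1+\epsilon/4)}$$

for small $\eta$ and $\delta$. Summing over at most $n^k$ permutations for each $k$ proves part 2. ∎

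### B. Products of Signature Bits

We now show that Theorem 1 fails when the correlation is stronger than (W) allows. Each vertex reports weighted sums, over its neighbors, of products of signature bits. The idea of building many weak features from a few seeds is taken from [10], and related features appear in [11].

**Theorem 3.** Suppose that the four probabilities $P(x,y)$ are bounded away from zero, and that $\log(1/I_n)=o(\sqrt{\log n\log\log n})$. If $\Lambda\ge(\log n)^{3/4}/I_n$, there is a scheme with $s_1,s_2=n^{1+o(1)}$ and running time $n^{2+o(1)}$ for which $\Pr(\hat\pi=\pi)\to1$.

At the smallest such $\Lambda$, the bound in Theorem 1 would give accuracy $o(1)$.

*Proof.* Keep only $\Lambda=\lceil(\log n)^{3/4}/\rho^2\rceil$ seeds, and put

$$j=12+\Big\lceil\frac{8\log(1/\rho)}{\log\log n}\Big\rceil,\qquad d=\binom\Lambda j.$$

The hypothesis gives $j=o(\sqrt{\log n})$ and $\log d\le j\log\Lambda=o(\log n)$. Moreover,

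$$\rho^{2j}d\ge(\Lambda\rho^2/j)^j\ge(\log n)^{j/4}\ge\rho^{-2}\log^3n. \tag{7}$$

For each vertex $a$ and each set $S$ of $j$ seeds, the first party sends

$$z^1_{a,S}=\sum_{b\ne a}A_{ab}\prod_{l\in S}F^1_{b,l}.$$

The second party sends the analogous $z^2_{a,S}$. Each sum is determined by $2(j+1)$ integer counts, so the sketches have $n^{1+o(1)}$ bits. The agent matches $a$ to the vertex $a'$ which maximizes $\Theta_{aa'}=\sum_Sz^1_{a,S}z^2_{a',S}$. All of this takes time $n^{2+o(1)}$.

For the analysis, let $\pi$ be the identity. Then

$$\Theta_{aa'}=\sum_{b\ne a,\ b'\ne a'}\Psi_{bb'}A_{ab}B_{a'b'},\qquad\Psi_{bb'}=\sum_S\prod_{l\in S}F^1_{b,l}F^2_{b',l}.$$

The entries of $\Psi$ are bounded by $dC^j=n^{o(1)}$. Its diagonal entries are independent with mean $d\rho^j\ge1$, and $\mathbb E\Psi_{bb'}^2=d$ for $b\ne b'$. By the Chebyshev and Markov inequalities, with high probability,

$$\operatorname{tr}\Psi\sim nd\rho^j,\qquad\|\Psi\|_{\rm F}^2\le n^2d\sqrt{\log n}.$$

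Condition on such signatures. The mean of $\Theta_{aa'}$ is $(1+o(1))nd\rho^{j+1}$ if $a=a'$, and at most $n^{o(1)}$ in absolute value otherwise. Each product $A_eB_{e'}$ is correlated with at most one other, namely $A_{e'}B_e$. So the variance is $O(\|\Psi\|_{\rm F}^2)$.

Apply (1) with $k=2$ and $q=\lceil3\log n\rceil$ to the independent variables $(A_e,B_e)$. With probability $1-O(1/n)$, every $\Theta_{aa'}$ is within $O(n\sqrt d\,(\log n)^{5/4})$ of its mean. By (7), the diagonal mean is at least $(1-o(1))n\sqrt d\,(\log n)^{3/2}$. Hence every vertex is matched correctly. ∎

## V. Conclusion

We have determined how many seeds can be replaced by separately computed sketches, for dense graphs satisfying (W). The threshold for matching almost all vertices is $(\Lambda+\Gamma)I_n=\log n$, and for sketches of length $o(n^2)$ the optimal accuracy below this threshold is explicit. This turns the seed count predicted in [1] into a converse which holds against arbitrary encoders and unlimited computation. We have also shown that the order of the weak correlation condition cannot be relaxed.

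For *exact* matching, our bounds agree when $\Lambda I_n=o(\log n)$. In general they leave a gap, between the conditions $(\Lambda+\Gamma)I_n\ge\log n$ and $(\Lambda/2+\Gamma)I_n\ge\log n$. Closing this gap and treating sparse graphs remain open.
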